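\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,mdframed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\prob}{O2\mid r\text{-}a\mid C_{\max}}

\title{Resumable Two-Machine Open-Shop Scheduling with Arbitrarily Many Unavailability Intervals Reduces to Subset Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study makespan minimization in a two-machine open shop in which both machines may be unavailable during any number of fixed intervals. Operations are resumable, and a job must complete one operation before it starts the other. The analogous flow-shop problem is strongly NP-hard. For the open shop, pseudo-polynomial algorithms and a fully polynomial-time approximation scheme (FPTAS) were known for a single interval. We prove that the general problem reduces to Subset Sum: a deadline for $n$ jobs can be tested with $O(n^2)$ Subset Sum instances, each formed from processing times on one machine. An optimal schedule can therefore be found in time $O(n^2V)$ plus a polynomial in the input size, where $V$ is the total processing time. Under the Strong Exponential Time Hypothesis, the exponent of $V$ cannot be lowered. We also complete the classification of approximability by the number of intervals on each machine. With one interval on each machine there is an FPTAS. With two or more intervals on one machine and none on the other, there is an efficient polynomial-time approximation scheme, but no FPTAS unless $\mathrm P=\mathrm{NP}$.
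\end{abstract}

\section{Introduction}

Shifts, reservations, and preventive maintenance take a machine out of service repeatedly, and different machines follow different calendars. We study the two-machine open shop under arbitrary calendars. Each interval of unavailability has prescribed endpoints and is called a \emph{maintenance period} (MP).

An instance has jobs $N=\{1,\ldots,n\}$ and machines $M_1$ and $M_2$. Job $j$ has an operation of length $a_j$ on $M_1$ and one of length $b_j$ on $M_2$. They may be performed in either order, but the first must be completed before the second starts. A machine handles one operation at a time, and the \emph{makespan}, the time at which the last operation ends, is to be minimized. Without MPs, the problem is solved in linear time by the algorithm of Gonzalez and Sahni~\cite{GS}.

We work in the \emph{resumable} model~\cite{Lee}: an operation that meets an MP is suspended and continues as soon as the MP ends. No other interruption is allowed, and a suspended operation keeps both its machine and its job occupied. We write $\prob$ for the problem in which the MPs of both machines, and their number, are part of the input.

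Breit et al.~\cite{BSS} proved that one MP already makes the problem NP-hard, and gave a $4/3$-approximation algorithm for that case. The strongest results one can expect are thus pseudo-polynomial algorithms and approximation schemes. A polynomial-time approximation scheme (PTAS) comes within a factor $1+\varepsilon$ of the optimum in polynomial time for each fixed $\varepsilon>0$. It is \emph{efficient} if the degree of the polynomial does not depend on $\varepsilon$, and it is an FPTAS if the time is polynomial in $1/\varepsilon$ as well.

Let $V$ be the total processing time. For a single MP, Lorigeon et al.~\cite{LBB} found a pseudo-polynomial algorithm. Lu et al.~\cite{Lu}, whose paper is our starting point, reduced its running time to $O(nsV^5)$, where $s$ is the start of the MP, and obtained an FPTAS with running time $O(n^7/\varepsilon^6)$. For several MPs, Kubzin et al.~\cite{KSBS} gave one PTAS for one MP on each machine and another for several MPs on one machine. Two MPs on one machine together with one on the other rule out every constant ratio unless $\mathrm P=\mathrm{NP}$; see~\cite{BSS,KSBS}. Polynomial algorithms for the fully preemptive model appear in~\cite{BF}. We know of no earlier pseudo-polynomial algorithm for the resumable model with an unbounded number of MPs.

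The flow shop suggests that no such algorithm should exist. The method of Lu et al.\ cuts a schedule into flow-shop subproblems at the MP and keeps state variables for each of them, so further MPs call for further dimensions. Moreover, Kubiak et al.~\cite{KBFBS} showed that the resumable two-machine flow shop is strongly NP-hard when the number of MPs is unbounded, even if they all lie on one machine.

We show that the freedom to choose the routes removes this difficulty. If a deadline can be met, then either one of $O(n^2)$ greedy constructions meets it, or it can be met by fixing the positions of at most three jobs and dividing the others according to their lengths on \emph{one} machine (Theorem~\ref{thm:structure}). The number of special jobs does not depend on the number of MPs, and the division is a Subset Sum problem. Hence $\prob$ can be solved in time $O(n^2V)$ plus a polynomial in the input size (Theorem~\ref{thm:exact}). We also decide whether an FPTAS exists in each of the two cases of Kubzin et al., and the two answers differ. Table~\ref{tab} gives the resulting classification. For arbitrary calendars, we obtain an FPTAS for the instances in which every MP ends by the optimal makespan.

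\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
MPs on $(M_1,M_2)$ & Earlier approximation result & This paper\\
\midrule
$(1,0)$ & FPTAS~\cite{Lu} & included in the next row\\
$(1,1)$ & PTAS~\cite{KSBS} & FPTAS (Theorem~\ref{thm:fptas})\\
$(\geq2,0)$ & PTAS~\cite{KSBS} & efficient PTAS, no FPTAS (Theorems~\ref{thm:eptas}, \ref{thm:lower})\\
$(\geq2,\geq1)$ & no constant ratio~\cite{BSS,KSBS} & FPTAS if all MPs end by $\OPT$ (Theorem~\ref{thm:fptas})\\
\bottomrule
\end{tabular}
\caption{The resumable two-machine open shop. Negative results assume $\mathrm P\neq\mathrm{NP}$. Every row is solvable in pseudo-polynomial time by Theorem~\ref{thm:exact}.}\label{tab}
\end{table}

Section~\ref{sec:pre} restates feasibility in terms of two planar regions. Section~\ref{sec:exact} proves the reduction and gives the exact algorithm. The approximation schemes are in Section~\ref{sec:approx}, the lower bounds in Section~\ref{sec:lower}, and closing remarks in Section~\ref{sec:end}.

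\section{Preliminaries}\label{sec:pre}

Processing times are positive integers. The MPs of each machine are disjoint, have nonnegative integer endpoints, and are listed in order. Let $h$ be the total number of MPs and put $\lambda=\log_2(h+2)$. Running times count arithmetic operations.

For $Q\subseteq N$, write $a(Q)=\sum_{j\in Q}a_j$, $b(Q)=\sum_{j\in Q}b_j$, and $w(Q)=(a(Q),b(Q))$. Put $A=a(N)$ and $B=b(N)$, so that $V=A+B$. We abbreviate $Q\cup\{j\}$ and $Q\setminus\{j\}$ to $Q+j$ and $Q-j$. Points of the plane are compared coordinatewise. For $r\in\{1,2\}$, let $\bar r=3-r$.

Let $H$ be $V$ plus the largest endpoint of an MP, or $V$ if there is none. The optimal makespan $\OPT$ satisfies $\max\{A,B\}\leq\OPT\leq H$. It is an integer, because we may keep the machine orders and routes of an optimal schedule and start every operation as early as possible.

Let $F_i(t)$ be the amount of time in $[0,t]$ during which $M_i$ is available. This function is continuous and nondecreasing. Fix an integer deadline $T$. It can be met only if
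\begin{equation}\label{eq:load}
F_1(T)\geq A\qquad\text{and}\qquad F_2(T)\geq B,
\end{equation}
which we assume in the lemmas below. Define
\begin{align*}
D_1&=\{(u,v)\geq0: F_1(t)\geq u\text{ and }F_2(T)-F_2(t)\geq v\text{ for some }t\in[0,T]\},\\
D_2&=\{(u,v)\geq0: F_2(t)\geq v\text{ and }F_1(T)-F_1(t)\geq u\text{ for some }t\in[0,T]\}.
\end{align*}
We call such a $t$ a \emph{witness}. Thus $(u,v)\in D_r$ means that a single job with lengths $u$ and $v$ can meet the deadline by visiting $M_r$ first. Both regions are \emph{down-closed}: with any point, they contain every smaller nonnegative point. They also complement each other.

\begin{lemma}\label{lem:comp}
Let $0\leq u\leq A$ and $0\leq v\leq B$. If $(u,v)\notin D_r$, then $(A-u,B-v)\in D_{\bar r}$.
\end{lemma}
\begin{proof}
Let $r=1$ and choose $t\in[0,T]$ with $F_1(t)=u$. Since $(u,v)\notin D_1$, we have $F_2(t)>F_2(T)-v\geq B-v$. Also $F_1(T)-F_1(t)\geq A-u$. Hence $t$ is a witness for $(A-u,B-v)\in D_2$. The case $r=2$ is the contrapositive of the case $r=1$ for the point $(A-u,B-v)$.
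\end{proof}

For $0\leq v\leq B$, let
\[
g_r(v)=\max\{u:(u,v)\in D_r\}.
\]
This function is nonincreasing. We have $g_1(v)=F_1(t)$ for the latest $t\leq T$ with $F_2(T)-F_2(t)\geq v$, and $g_2(v)=F_1(T)-F_1(t)$ for the earliest $t$ with $F_2(t)\geq v$. For integer $v$ these values are integers. After $O(h)$ preprocessing, they can be computed in $O(\lambda)$ time by binary search among the MPs.

In a sequence $(j_1,\ldots,j_m)$ of distinct jobs, the \emph{corner} of $j_k$ is the point
\[
(a_{j_1}+\cdots+a_{j_k},\ b_{j_k}+\cdots+b_{j_m}).
\]
Its coordinates are the two parts of the usual flow-shop critical path through $j_k$~\cite{Johnson}. A sequence is \emph{$r$-admissible} if all its corners lie in $D_r$, and a set is $r$-admissible if it has an $r$-admissible order. Subsets of an $r$-admissible set are $r$-admissible. A set $Q$ is \emph{$r$-light} if $w(Q)\in D_r$. Every order of an $r$-light set is $r$-admissible. By Lemma~\ref{lem:comp},
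\begin{equation}\label{eq:light}
\text{if $Q$ is not $r$-light, then $N\setminus Q$ is $\bar r$-light.}
\end{equation}

A \emph{solution} is a pair $(\sigma_1,\sigma_2)$ of sequences that partition $N$, with $\sigma_r$ being $r$-admissible for $r=1,2$. A partition $(X_1,X_2)$ of $N$ is \emph{feasible} if it underlies a solution. We call $X_r$ its \emph{side} $r$; a side may be empty. The next lemma extends to arbitrary calendars the grouping of jobs by route used in~\cite{LBB,Lu}.

\begin{lemma}\label{lem:canonical}
A schedule of makespan at most $T$ exists if and only if a solution exists. A solution can be converted into such a schedule in $O(n\lambda)$ time.
\end{lemma}
\begin{proof}
Given a schedule, let $X_r$ be the set of jobs that visit $M_r$ first. Let $\sigma_1$ list $X_1$ in its order on $M_1$. Suppose that $j\in X_1$ completes on $M_1$ at time $t$. The jobs of $\sigma_1$ up to $j$ are processed on $M_1$ within $[0,t]$, and those from $j$ onward are processed on $M_2$ within $[t,T]$. So $t$ is a witness for the corner of $j$.

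Let $\sigma_2$ list $X_2$ in the \emph{reverse} of its order on $M_1$. Suppose that $j\in X_2$ starts on $M_1$ at time $t$. The jobs of $\sigma_2$ up to $j$ are processed on $M_1$ within $[t,T]$, and those from $j$ onward are processed on $M_2$ within $[0,t]$. Again $t$ is a witness.

Conversely, take a solution with sides $X_1,X_2$, and allocate the available time in $[0,T]$ as follows.
\begin{itemize}
\item $M_1$ uses its first $a(X_1)$ units for $\sigma_1$, and its last $a(X_2)$ units for $\sigma_2$ reversed.
\item $M_2$ uses its first $b(X_2)$ units for $\sigma_2$ reversed, and its last $b(X_1)$ units for $\sigma_1$.
\end{itemize}
By~\eqref{eq:load}, the two blocks on a machine do not overlap. If $t$ is a witness for the corner of a job, then its first operation ends by $t$ and its second starts at or after $t$. The schedule is therefore feasible.
\end{proof}

Ordering one side is a flow-shop problem with many MPs. We avoid solving it by moving jobs to the other side until only the first and last positions matter.

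\begin{lemma}\label{lem:order}
\begin{enumerate}
\item[(a)] If a feasible partition exists, then there is one in which, for some $r$, the set $X_{\bar r}$ is $\bar r$-light and $X_r-j$ is $r$-light for every $j\in X_r$.
\item[(b)] There is an $O(n\lambda)$-time procedure that, given a partition, either fails or returns a solution, possibly with different sides. It never fails on a feasible partition.
\end{enumerate}
\end{lemma}
\begin{proof}
Take any partition. By~\eqref{eq:light}, we can choose $r$ such that $X_{\bar r}$ is $\bar r$-light. Scan $X_r$ once, and move a job to side $\bar r$ whenever that side stays $\bar r$-light. Let $X$ be what remains of $X_r$. Since side $\bar r$ only grows, $(N\setminus X)+j$ is not $\bar r$-light for any $j\in X$. By~\eqref{eq:light}, each $X-j$ is $r$-light. If the given partition is feasible, then so is the new one, because $X\subseteq X_r$. This proves (a).

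For (b), it remains to find an $r$-admissible order of $X$ if there is one. This is immediate when $|X|\leq1$. Otherwise, let $f\in X$ minimize $a_f$ and let $\ell\in X$ minimize $b_\ell$. We test two orders, whose interior jobs are arranged arbitrarily:
\begin{enumerate}
\item[(I)] start with $f$, and end with a job of $X-f$ having the smallest $b$-value;
\item[(II)] end with $\ell$, and start with a job of $X-\ell$ having the smallest $a$-value.
\end{enumerate}
In (I), the last job has $a$-value at least $a_f$. Every interior corner is therefore at most $(a(X)-a_f,\,b(X)-b_f)=w(X-f)$, and lies in $D_r$. Likewise, every interior corner in (II) is at most $w(X-\ell)$.

Suppose that some $r$-admissible order starts with $f^*$ and ends with $\ell^*$. Then $(a_{f^*},b(X))$ and $(a(X),b_{\ell^*})$ lie in $D_r$. It suffices that one of our orders starts with an $a$-value at most $a_{f^*}$ and ends with a $b$-value at most $b_{\ell^*}$. Order (I) does so if $\ell^*\neq f$, and order (II) does so if $f^*\neq\ell$. In the remaining case, $f=\ell^*\neq f^*=\ell$. Then $\ell\in X-f$, so (I) starts with the smallest $a$-value and ends with the smallest $b$-value in $X$.
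\end{proof}

\section{A pseudo-polynomial algorithm}\label{sec:exact}

By Lemma~\ref{lem:order}, it is enough to find a feasible partition. We first reduce this task to Subset Sum and then describe the algorithm.

\subsection{Reduction to Subset Sum}

If jobs are moved one at a time from side 2 to side 1 until side 1 is about to stop being light, then~\eqref{eq:light} leaves two light sets and one job between them. One exceptional job also appears in the classical algorithm~\cite{GS}. The following lemma describes what can prevent us from placing it.

\begin{lemma}\label{lem:cross}
Let $R_1,\{z\},R_2$ partition $N$. For $r=1,2$, suppose that $R_r$ is $r$-light and contains jobs $p_r,q_r$, possibly equal, with $a_{p_r}\geq a_z$ and $b_{q_r}\geq b_z$. Then $R_r+z$ is $r$-admissible for some $r$, or one of the following holds:
\begin{align}
(a(R_r)+a_z,\ b_{p_r})&\notin D_r\quad\text{for both }r=1,2;\label{eq:wa}\\
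(a_{q_r},\ b(R_r)+b_z)&\notin D_r\quad\text{for both }r=1,2.\label{eq:wb}
\end{align}
\end{lemma}
\begin{proof}
Let $(u_r,v_r)=w(R_r+z)$. Let $\alpha_r$ be the statement $(u_r,b_{p_r})\in D_r$, and let $\beta_r$ be the statement $(a_{q_r},v_r)\in D_r$.

Suppose that $\alpha_r$ holds and $\alpha_{\bar r}$ fails. Lemma~\ref{lem:comp} gives $(a(R_r),B-b_{p_{\bar r}})\in D_r$, and hence $(a(R_r),v_r)\in D_r$. Order $R_r+z$ with $p_r$ last. The corner of $p_r$ lies in $D_r$ by $\alpha_r$. Every other corner is at most $(u_r-a_{p_r},v_r)\leq(a(R_r),v_r)$. So the order is $r$-admissible.

Suppose that $\beta_r$ holds and $\beta_{\bar r}$ fails. In the same way, $(u_r,b(R_r))\in D_r$, and any order of $R_r+z$ with $q_r$ first is $r$-admissible.

If neither situation occurs for either $r$, and neither \eqref{eq:wa} nor \eqref{eq:wb} holds, then all four statements are true. Let $f=q_1$ if $q_1\neq p_1$, and let $f=z$ otherwise. In both cases $f\neq p_1$, $a_f\leq a_{q_1}$, and $b_f\geq b_z$. Order $R_1+z$ with $f$ first and $p_1$ last. Their corners lie in $D_1$ by $\beta_1$ and $\alpha_1$. Every other corner is at most $(u_1-a_{p_1},v_1-b_f)\leq w(R_1)\in D_1$.
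\end{proof}

To supply the jobs $p_r$ and $q_r$, we enumerate the longest operations on each side. The \emph{$a$-order} lists the jobs by nonincreasing $a_j$, with ties broken by index. For $k\in\{2,\ldots,n\}$, an \emph{$a$-pattern} assigns the first $k-1$ jobs of this order to one side and the $k$th job to the other. Its \emph{leader} $p_r$ is the first job that it assigns to side $r$. Every unassigned job $z$ satisfies $a_z\leq\min\{a_{p_1},a_{p_2}\}$. We define the $b$-order, $b$-patterns, and their leaders $q_1,q_2$ in the same way. There are $2(n-1)$ patterns of each kind, and every partition with two nonempty sides agrees with one pattern of each kind. We use patterns to build two families of candidates.

\paragraph{Greedy partitions.}
Take an $a$-pattern and a $b$-pattern that do not contradict each other. Let $G_r$ be the set of jobs that at least one of them assigns to side $r$, and let $z_1,\ldots,z_m$ be the remaining jobs in index order. Put
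\[
\Pi_k=\bigl(G_1\cup\{z_1,\ldots,z_k\},\ G_2\cup\{z_{k+1},\ldots,z_m\}\bigr),\qquad 0\leq k\leq m.
\]
Let $\mu$ be the largest $k$ for which side 1 of $\Pi_k$ is $1$-light, or $0$ if there is no such $k$. We call $\Pi_\mu$ and, if $\mu<m$, also $\Pi_{\mu+1}$ \emph{greedy partitions}. We count $(N,\emptyset)$ and $(\emptyset,N)$ as greedy too. There are $O(n^2)$ greedy partitions, and each is computed in $O(n\lambda)$ time.

\paragraph{Cores.}
An \emph{$a$-core} consists of an $a$-pattern, with leaders $p_1,p_2$, and sets $K_1,K_2\subseteq N\setminus\{p_1,p_2\}$ with $|K_1|+|K_2|\leq1$. Put $K=K_1\cup K_2$. Among the jobs outside $K\cup\{p_1,p_2\}$, let $I_r$ be those that the pattern assigns to side $r$, and let $J$ be the unassigned ones. The \emph{capacities} of the core are
\begin{equation}\label{eq:cap}
c_r=\min\Bigl\{g_r(B-b_{p_{\bar r}}),\ \ g_r\bigl(b_{p_r}+b(K_r)\bigr)-a_{p_r},\ \ g_r\bigl(b(K_r)\bigr)-a_{p_r}-a(K_r)\Bigr\}-a(I_r).
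\end{equation}
A \emph{packing} of the core is a partition $(J_1,J_2)$ of $J$ with
\[
a(J_1)\leq c_1\qquad\text{and}\qquad a(J_2)\leq c_2.
\]
A \emph{$b$-core} is an $a$-core of the instance in which the machines are interchanged. This interchange swaps the two coordinates, swaps the two sides, and reverses every sequence, and so it maps solutions to solutions. There are $O(n^2)$ cores in all.

The next lemma shows that a packing yields a solution. The parameter $\delta$ will be needed in Section~\ref{sec:approx}.

\begin{lemma}\label{lem:core}
Take an $a$-core, a number $\delta\geq0$, and a set $J_r\subseteq J$ with $a(J_r)\leq c_r+\delta$. Let $\sigma_r$ consist of $I_r\cup J_r$ in any order, then $p_r$, then $K_r$. Every corner $(u,v)$ of $\sigma_r$ satisfies $u\leq g_r(v)+\delta$. In particular, $\sigma_r$ is $r$-admissible if $\delta=0$.
\end{lemma}
\begin{proof}
Let $x=a(I_r\cup J_r)$. Since $p_{\bar r}$ does not occur in $\sigma_r$, every corner is at most one of the points
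\begin{equation}\label{eq:three}
(x,\ B-b_{p_{\bar r}}),\qquad (x+a_{p_r},\ b_{p_r}+b(K_r)),\qquad (x+a_{p_r}+a(K_r),\ b(K_r)).
\end{equation}
By~\eqref{eq:cap}, each of these points $(u,v)$ satisfies $u\leq g_r(v)+\delta$. The inequality passes to smaller points because $g_r$ is nonincreasing.
\end{proof}

\begin{theorem}\label{thm:structure}
Let $T$ be an integer satisfying~\eqref{eq:load}. An instance of $\prob$ has a schedule of makespan at most $T$ if and only if some greedy partition is feasible or some core has a packing.
\end{theorem}
\begin{proof}
Sufficiency follows from Lemmas~\ref{lem:canonical} and~\ref{lem:core}. For necessity, suppose that a schedule exists and that no greedy partition is feasible. Choose a feasible partition $(X_1,X_2)$ as in Lemma~\ref{lem:order}(a). It is not greedy, so both sides are nonempty. Consider the two patterns with which it agrees, their leaders $p_r,q_r$, and their partitions $\Pi_0,\ldots,\Pi_m$. Since $G_r\subseteq X_r$, the set $G_r$ is $r$-admissible.

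\medskip
\noindent\textit{Claim 1. There are $R_1,z,R_2$ that satisfy the hypotheses of Lemma~\ref{lem:cross} with these leaders, and for which \eqref{eq:wa} or \eqref{eq:wb} holds.}

Side 1 of $\Pi_0$ is $1$-light. Otherwise its side 2 would be $2$-light, and $\Pi_0$ would be a feasible greedy partition. Side 1 of $\Pi_m$ is not $1$-light, since otherwise $\Pi_m$ would be a feasible greedy partition. Hence $\mu<m$. Let $R_1$ be side 1 of $\Pi_\mu$, let $z=z_{\mu+1}$, and let $R_2$ be side 2 of $\Pi_{\mu+1}$. Then $R_1$ is $1$-light, and $R_2$ is $2$-light by~\eqref{eq:light}. We have $p_r,q_r\in G_r\subseteq R_r$. Neither pattern assigns $z$, so $a_{p_r}\geq a_z$ and $b_{q_r}\geq b_z$.

If $R_1+z$ were $1$-admissible, then $\Pi_{\mu+1}$ would be feasible. If $R_2+z$ were $2$-admissible, then $\Pi_\mu$ would be feasible. The claim now follows from Lemma~\ref{lem:cross}.

\medskip
The rest of the proof does not use greedy partitions. Interchanging the machines if necessary, we may assume~\eqref{eq:wa}.

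\medskip
\noindent\textit{Claim 2. Let $r\in\{1,2\}$, and take any order of $X_r$ in which the corner of $p_r$ lies in $D_r$. If $S$ is the set of jobs preceding $p_r$, then $(a(S),B-b_{p_{\bar r}})\in D_r$.}

The corner of $p_r$ is at least $(a(S)+a_{p_r},b_{p_r})$, so this point lies in $D_r$. Comparing it with~\eqref{eq:wa} gives $a(S)+a_{p_r}<a(R_r)+a_z$. As $a_{p_r}\geq a_z$, it follows that $a(S)<a(R_r)$. On the other hand, \eqref{eq:wa} for side $\bar r$ and Lemma~\ref{lem:comp} give $(a(R_r),B-b_{p_{\bar r}})\in D_r$. The claim follows because $D_r$ is down-closed.

\medskip
\noindent\textit{Claim 3. The sets $X_1,X_2$ have orders in which the corners of $p_r$ and of all jobs after it lie in $D_r$, and in which the sets $K_r$ of jobs after $p_r$ satisfy $|K_1|+|K_2|\leq1$.}

On the light side given by Lemma~\ref{lem:order}(a), put the leader last. Let $X_r$ be the other side, and take an $r$-admissible order of it. We are done if at most one job follows $p_r$. Otherwise, let $\ell$ have the smallest $b$-value among the jobs that follow $p_r$, and let $\ell'$ be another of these jobs. Reorder $X_r$ so that it ends with $p_r,\ell$.

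The new corner of $\ell$ is $(a(X_r),b_\ell)$. It is at most the corner of the last job in the old order, so it lies in $D_r$. The new corner of $p_r$ is
\[
(a(X_r)-a_\ell,\ b_{p_r}+b_\ell)\ \leq\ (a(X_r)-a_\ell,\ b_{p_r}+b_{\ell'})\ \leq\ w(X_r-\ell).
\]
It lies in $D_r$ because $X_r-\ell$ is $r$-light. This proves the claim.

\medskip
The $a$-pattern of $(X_1,X_2)$ and the sets $K_1,K_2$ form an $a$-core. Let $S_r=X_r\setminus(K_r+p_r)$. Then $I_r\subseteq S_r$, and the sets $J_r=S_r\setminus I_r$ partition $J$. For $x=a(S_r)$, the first point in~\eqref{eq:three} lies in $D_r$ by Claim~2. The other two lie in $D_r$ by Claim~3; when $K_r=\emptyset$, the third is at most the second. By~\eqref{eq:cap}, these three memberships give $a(J_r)\leq c_r$. Thus $(J_1,J_2)$ is a packing.
\end{proof}

\subsection{Dynamic program}

We use Subset Sum in its optimization form: given positive integers and a capacity, find a subset of largest sum not exceeding the capacity. An $a$-core has a packing exactly when $c_1\geq0$ and the largest subset sum $y\leq c_1$ of the numbers $a_j$, $j\in J$, satisfies $a(J)-y\leq c_2$. So each core requires one Subset Sum computation.

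Only the capacities of a core depend on $T$, and the sets $J$ are largely nested. The computations can therefore share their tables. We use Bellman's recursion~\cite{Bellman} with the trimming rule of Kellerer et al.~\cite{KMPS}. The exact algorithm takes $\delta=0$, in which case nothing is trimmed.

\begin{lemma}\label{lem:lists}
Let $\delta\geq0$ be an integer. After $O\bigl(n^2+n^2V/(\delta+1)\bigr)$ preprocessing that does not depend on $T$, the following can be done in $O(n+\lambda)$ time for any $T$, any $a$-core, and any $r$: either certify that the core has no packing, or find a partition $(J_1,J_2)$ of $J$ with
\[
a(J_r)\leq c_r+\delta\qquad\text{and}\qquad a(J_{\bar r})\leq c_{\bar r}.
\]
The same holds for $b$-cores, with the machines interchanged.
\end{lemma}
\begin{proof}
Divide the nonnegative integers into blocks of $\delta+1$ consecutive values. We build sorted lists $\Lambda(Q)$ of subset sums of the numbers $a_j$, $j\in Q$, with pointers for backtracking. Start with $\Lambda(\emptyset)=\{0\}$. To obtain $\Lambda(Q+j)$, merge $\Lambda(Q)$ with $\Lambda(Q)+a_j$, and keep only the smallest and largest entries in each block.

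We claim that every subset sum $y$ lies between entries $y^-\leq y\leq y^+$ with $y^+-y^-\leq\delta$. By induction, this is true of the merged list. Choose its entries $y^-,y^+$ as close to $y$ as possible. If they are in the same block, the entries kept from that block enclose $y$. Otherwise, $y^-$ is the largest entry of its block and $y^+$ is the smallest of its block, so both are kept. This proves the claim.

There are $n+1$ choices of $K$. For each, the sets $J$ are suffixes of the $a$-order with $K$ deleted, so at most $n$ merges produce all their lists. Each list has $O(1+V/(\delta+1))$ entries, which gives the preprocessing bound.

Given a core, compute its capacities and find the largest entry $y'\leq c_{\bar r}$ of $\Lambda(J)$. Binary search takes $O(n)$ time, as there are at most $2^n$ entries. If $y'$ exists and $a(J)-y'\leq c_r+\delta$, recover its subset, assign that subset to $J_{\bar r}$, and assign the rest to $J_r$. Otherwise there is no packing. Indeed, a packing with $a(J_{\bar r})=y$ would give $y'\geq y^-\geq y-\delta$.
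\end{proof}

\begin{mdframed}
\textbf{Algorithm EX}

\textbf{Step 0.} Compute the $a$-order, the $b$-order, and the lists of Lemma~\ref{lem:lists} with $\delta=0$.

\textbf{Step 1.} By bisection on $\{0,\ldots,H\}$, find $T$ such that the following test accepts $T$ and rejects $T-1$.
\begin{enumerate}
\item[(a)] Reject if \eqref{eq:load} fails.
\item[(b)] Apply Lemma~\ref{lem:order}(b) to each greedy partition. Accept if a solution is returned.
\item[(c)] Examine each core. Accept if one has a packing, and form a solution by Lemma~\ref{lem:core}. Otherwise reject.
\end{enumerate}

\textbf{Step 2.} Convert the solution found for $T$ into a schedule by Lemma~\ref{lem:canonical}.
\end{mdframed}

\begin{theorem}\label{thm:exact}
Algorithm EX solves $\prob$, with any number of MPs on both machines, in $O(h+n^2V+n^3\lambda\log H)$ time. The problem can also be solved in polynomial time with $O(n^2\log H)$ calls to Subset Sum, each on a subset of the processing times of one machine.
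\end{theorem}
\begin{proof}
By Theorem~\ref{thm:structure} and Lemma~\ref{lem:order}(b), the test accepts exactly when $T\geq\OPT$. Preprocessing takes $O(h+n^2V)$ time. Each of the $O(\log H)$ tests examines $O(n^2)$ candidates in $O(n\lambda)$ time each. For the second statement, omit the lists and make one Subset Sum call per core.
\end{proof}

The proof of Theorem~\ref{thm:structure} also shows where the hardness comes from. Subset Sum is needed only if one operation can last long enough for the other machine to do nearly all of its work. Let $a_{\max}=\max_ja_j$ and $b_{\max}=\max_jb_j$.

\begin{corollary}
Suppose that every time interval with at most $a_{\max}$ units of available time on $M_1$ has at most $B-2b_{\max}$ such units on $M_2$, and that the same holds with the machines interchanged. Then an optimal schedule can be found in $O(h+n^3\lambda\log H)$ time.
\end{corollary}
\begin{proof}
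Suppose that \eqref{eq:wa} holds. Choose $t_1<t_2\leq T$ with $F_1(t_1)=a(R_1)$ and $F_1(t_2)=a(R_1)+a_z$. The case $r=1$ of~\eqref{eq:wa} gives $F_2(T)-F_2(t_2)<b_{p_1}$. Since $F_1(T)-F_1(t_1)\geq a(R_2)+a_z$, the case $r=2$ gives $F_2(t_1)<b_{p_2}$. Hence $F_2(t_2)-F_2(t_1)>B-2b_{\max}$, contrary to the hypothesis. Condition~\eqref{eq:wb} is excluded symmetrically. By Claim~1 in the proof of Theorem~\ref{thm:structure}, some greedy partition is feasible whenever $T\geq\OPT$. The lists and cores can therefore be omitted.
\end{proof}

\section{Approximation schemes}\label{sec:approx}

Fix $\varepsilon>0$ and let
\[
\delta=\lfloor\varepsilon\max\{A,B\}\rfloor\leq\varepsilon\,\OPT.
\]
The lists of Lemma~\ref{lem:lists} now take $O(n^2+n^2/\varepsilon)$ time to build. Following the dual approximation method~\cite{HS87}, we run Algorithm EX with a relaxed test. This test still accepts every $T\geq\OPT$, but its schedule may end after $T$. Bisection maintains a rejected lower end, initially $0$, and an accepted upper end, initially $H$. It therefore stops at an accepted $T\leq\OPT$, even if the test is not monotone.

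A small excess of work may be pushed past a long MP, so the side that receives the excess must be chosen with care.

\begin{lemma}\label{lem:relax}
Let $T'\geq T$ be an integer such that
\begin{enumerate}
\item[(a)] $F_1(T')\geq F_1(T)+\delta$; or
\item[(b)] $T'=T+\delta$, $F_2(T')=F_2(T)+\delta$, and $M_1$ is available throughout $[0,A]$.
\end{enumerate}
Given the lists and an $a$-core, we can in $O(n+\lambda)$ time either certify that the core has no packing for deadline $T$, or construct a solution for deadline $T'$.
\end{lemma}
\begin{proof}
Let $D_r'$ be the regions for $T'$. Then $D_r\subseteq D_r'$, with the same witnesses. The functions $g_r$ still refer to $T$.

In case (a), apply Lemma~\ref{lem:lists} with $r=2$. If it returns a partition, form $\sigma_1,\sigma_2$ by Lemma~\ref{lem:core}. The corners of $\sigma_1$ lie in $D_1$. Let $(u,v)$ be a corner of $\sigma_2$, and let $t$ be a witness for $(g_2(v),v)\in D_2$. Then $F_2(t)\geq v$ and $F_1(T')-F_1(t)\geq g_2(v)+\delta\geq u$. Hence $(u,v)\in D_2'$.

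In case (b), use $r=1$ instead, so that the corners of $\sigma_2$ lie in $D_2$. Let $(u,v)$ be a corner of $\sigma_1$, and let $t$ be a witness for $(g_1(v),v)\in D_1$. Since $t\geq F_1(t)\geq g_1(v)$, we have $t+\delta\geq u$. As $u\leq A$, this gives $F_1(t+\delta)\geq F_1(u)=u$. Moreover,
\[
F_2(T')-F_2(t+\delta)\geq(F_2(T)+\delta)-(F_2(t)+\delta)\geq v.
\]
Thus $t+\delta$ is a witness for $(u,v)\in D_1'$.
\end{proof}

\begin{theorem}\label{thm:fptas}
A schedule of makespan at most $(1+\varepsilon)\OPT$ for $\prob$ can be computed in $O(h+n^2/\varepsilon+n^3\lambda\log H)$ time in each of the following cases:
\begin{enumerate}
\item[(i)] the number of MPs is arbitrary, but no MP meets the open interval $(\OPT,(1+\varepsilon)\OPT)$;
\item[(ii)] each machine has at most one MP.
\end{enumerate}
\end{theorem}
\begin{proof}
For (i), let $\tau(T)$ be the smallest $T'\geq T$ with $F_i(T')\geq F_i(T)+\delta$ for both machines. In Step~1(c), apply Lemma~\ref{lem:relax}(a) with $T'=\tau(T)$ to each $a$-core, and its symmetric version to each $b$-core. Accept if a solution is produced. By Theorem~\ref{thm:structure}, every $T\geq\OPT$ is accepted. Since $\tau$ is nondecreasing, the final makespan is at most $\tau(\OPT)$. Under hypothesis (i), this equals $\OPT+\delta$.

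For (ii), we give a relaxed test whose schedules end by $T+\delta$. Assume that \eqref{eq:load} holds. Call $M_i$ \emph{open} if $F_i(T+\delta)=F_i(T)+\delta$. If $M_i$ is not open, then its only MP ends after $T$. Its available time in $[0,T]$ is then the single interval $[0,F_i(T)]$.

If neither machine is open, the deadline $T$ can be met exactly when the open shop without MPs has a schedule in which each $M_i$ finishes by time $F_i(T)$. Van den Akker et al.~\cite{AHW} show how to decide this for any two machine deadlines, and construct the schedule, in $O(n)$ time. We use their algorithm as the test.

Otherwise, keep Step~1(b) and apply Lemma~\ref{lem:relax} with $T'=T+\delta$ to each $a$-core. If $M_1$ is open, condition (a) holds. If not, then $M_2$ is open, and $M_1$ is available throughout $[0,F_1(T)]\supseteq[0,A]$, so condition (b) holds. The $b$-cores are handled symmetrically. Every $T\geq\OPT$ is accepted, and the final makespan is at most $\OPT+\delta$.

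In both cases a test takes $O(n^3\lambda)$ time, which gives the stated bound.
\end{proof}

\begin{theorem}\label{thm:eptas}
Suppose that all MPs lie on one machine. A schedule of makespan at most $(1+\varepsilon)\OPT$ for $\prob$ can be computed in time polynomial in the input size and $1/\varepsilon$, plus $O(n^2\log H)$ calls to Subset Sum on fewer than $1/\varepsilon$ numbers. In particular, time $2^{1/(2\varepsilon)}$ times such a polynomial suffices.
\end{theorem}
\begin{proof}
Let the MPs lie on $M_1$. We again modify Step~1(c) so that its schedules end by $T+\delta$. Since $M_2$ is always available, the symmetric version of Lemma~\ref{lem:relax}(a) handles the $b$-cores.

Consider an $a$-core. Call $j\in J$ \emph{large} if $b_j>\delta$. A large job has $b_j\geq\delta+1>\varepsilon B$, so there are fewer than $1/\varepsilon$ of them. Use one Subset Sum call to divide the large jobs into sets $J_1,J_2$ with $a(J_1)\leq c_1$ and $a(J_2)\leq c_2$. If this is impossible, or if $a(J)>c_1+c_2$, then the core has no packing.

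Otherwise, add the other jobs of $J$ to $J_1$ one at a time, as long as $a(J_1)\leq c_1$. If they all fit, we have a packing. If not, let $z$ be the first job that does not fit. Set $z$ aside and put all jobs not yet considered in $J_2$. Then
\[
a(J_2)=a(J)-a(J_1)-a_z<a(J)-c_1\leq c_2.
\]
Lemma~\ref{lem:core} gives admissible sequences that partition $N-z$. Schedule them as in the proof of Lemma~\ref{lem:canonical}. By~\eqref{eq:load}, at least $a_z$ units of available time remain between the two blocks on $M_1$. Process $z$ there, and then on $M_2$ during $[T,T+b_z]$. Since $z$ is not large, the makespan is at most $T+\delta$.

The test accepts every $T\geq\OPT$, so the final makespan is at most $\OPT+\delta$. The last statement follows from the algorithm of Horowitz and Sahni~\cite{HS74}, which solves Subset Sum on $k$ numbers in time $2^{k/2}$ times a polynomial.
\end{proof}

\section{Lower bounds}\label{sec:lower}

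One construction gives lower bounds for Theorems~\ref{thm:exact} and~\ref{thm:eptas}. We use two results on deciding whether some of $n$ given positive integers sum to a target $s$. Under the Exponential Time Hypothesis (ETH), this cannot be done in time $2^{o(n)}$ times a polynomial in the input size~\cite{JLL}. Under the Strong Exponential Time Hypothesis (SETH), it cannot be done in time $s^{1-\eta}2^{o(n)}$ for any fixed $\eta>0$~\cite{ABHS}.

\begin{theorem}\label{thm:lower}
The following statements hold for $\prob$ with two MPs on $M_1$ and none on $M_2$.
\begin{enumerate}
\item[(a)] There is no FPTAS unless $\mathrm P=\mathrm{NP}$.
\item[(b)] Under ETH, no approximation scheme runs in time $2^{o(1/\varepsilon)}$ times a polynomial in the input size.
\item[(c)] Under SETH, for every fixed $\eta>0$, no exact algorithm runs in time $V^{1-\eta}$ times a polynomial in the input size.
\end{enumerate}
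\end{theorem}
\begin{proof}
Take positive integers $a_1,\ldots,a_n$ with sum $A$, and a target $s$. We may assume that $a_j\leq s<A$ for all $j$. Put
\[
L=(n+2)A,\qquad T=A+nL=(n+1)^2A.
\]
Job $j$ has length $a_j$ on $M_1$ and length $L$ on $M_2$. The MPs of $M_1$ are $[s,s+nL]$ and $[T,T+L]$.

Suppose that $a(S)=s$ for some $S\subseteq N$. Process $S$ on $M_1$ during $[0,s]$, all jobs on $M_2$ during $[s,s+nL]$, and $N\setminus S$ on $M_1$ during $[s+nL,T]$. Thus $\OPT\leq T$.

Suppose that there is no such $S$, and consider any schedule. If $M_1$ does not finish by $T$, it finishes after $T+L>(n+1)L$. Otherwise, it uses all $A$ units of its available time in $[0,T]$. Since no subset sums to $s$, some operation on $M_1$ starts before $s$ and ends after $s+nL$. The other operation of this job has length $L>s$, so it must come second, and it ends after $(n+1)L$. In both cases the makespan exceeds
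\[
(n+1)L=\Bigl(1+\frac1{n+1}\Bigr)T.
\]

A $(1+\varepsilon)$-approximation with $\varepsilon=1/(n+1)$ therefore decides whether $S$ exists. This proves (a) and (b). For (c), note that $V=T\leq n(n+1)^2s$ and that the input size is polynomial in $n$ and $\log s$.
\end{proof}

Replacing the second MP by $[T,\rho T]$ and giving $M_2$ this MP as well, for an integer $\rho\geq2$, recovers the known inapproximability in the last row of Table~\ref{tab}. Pseudo-polynomial solvability without an FPTAS was recently shown, by a different construction, for a non-resumable flow shop~\cite{Lu2}.

\section{Conclusion}\label{sec:end}

In the resumable two-machine open shop, any number of MPs can be handled by polynomially many Subset Sum computations on the original processing times. The problem is therefore solvable in pseudo-polynomial time, although its flow-shop counterpart is strongly NP-hard. Unless $\mathrm P=\mathrm{NP}$, the class with at most $h_1$ MPs on $M_1$ and at most $h_2$ on $M_2$ has an FPTAS exactly when $\max\{h_1,h_2\}\leq1$.

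The proof of Theorem~\ref{thm:structure} uses only that $F_1$ and $F_2$ are continuous and nondecreasing, so that theorem also holds for machines whose speeds vary over time. It does not cover semi-resumable operations, which lose part of their progress at an MP. Finding a comparable classification for that model is a natural next question.

\end{document}
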